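# How Fast Can a Nonstationary System Be Randomized? Minimax Limits of the Truncated Policy Gradient Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated policy gradient (TPG) estimator lets an experimenter randomize a nonstationary system much faster than the system mixes. We ask what such an experiment can reveal. Suppose that $T$ Bernoulli assignments are drawn, $n$ of them per mixing time, and that treatment moves each transition kernel by at most $\varepsilon/n$. When $n^{m+1}\ll T\ll n^{m+2}$, the limiting minimax error for the global average treatment effect lies between $2M(\varepsilon/(1+\varepsilon))^{m+1}$ and $2M\varepsilon^{m+1}$, where $M$ bounds the rewards. Hence TPG is minimax for $n^2\ll T\ll n^3$, with the sharp leading constant for weak treatments, and no horizon polynomial in $n$ permits consistent estimation. The same staircase appears under arbitrarily small drift around every irreducible continuous-time system in which treatment changes a holding rate. This is so even if all states are observed and the treatment's effect on every rate is known. We also give structural conditions under which $T\gg n$ suffices.

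## 1 Introduction

A platform that tests an intervention on a shared system must decide how often to redraw the assignment. Recent work makes fast redraws attractive. Johari, Peng and Xing (2025), hereafter JPX, show that summing rewards over a window after each assignment removes the first-order carryover bias, under arbitrary nonstationarity. Their TPG estimator underlies the "quickback" experiments run at Uber, which redraw the assignment every few minutes (ATPG, 2026).

Let $\gamma$ be the one-step contraction coefficient and $\delta$ the largest total variation distance between the treatment and control kernels. Put
$$n=\frac1{1-\gamma},\qquad \varepsilon=\frac{\delta}{1-\gamma}.$$
For a given physical system and duration, shortening the assignment interval increases $n$, while $\varepsilon$ and $T/n$ stay essentially fixed. With a window of a few mixing times, the bounds of JPX give a Taylor bias of order $\varepsilon^2$ and a variance of order $n^2/T$.

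In a stationary, fully observed jump process, neither error is necessary. Counting the jumps made under each arm estimates all the rates once $T\gg n$. So it is natural to ask: *under nonstationarity, do these errors belong to the estimator or to the experiment?* We show that they belong to the experiment.

- **A minimax staircase (Theorem 1).** Each additional power of $n$ in the horizon removes exactly one power of $\varepsilon$ from the error.

| Horizon | Limiting minimax error, to leading order in $\varepsilon$ | Attained by |
|---|---|---|
| $n\ll T\ll n^2$ | $2M\varepsilon$ | difference in means |
| $n^2\ll T\ll n^3$ | $2M\varepsilon^2$ | TPG |
| $n^{m+1}\ll T\ll n^{m+2}$ | $2M\varepsilon^{m+1}$ | TPG of order $m$ |

- **The barrier is local (Theorem 2).** Take any known irreducible jump process in which treatment changes a holding rate, and let its baseline rates drift slightly. The same orders of error result. The variance $n^2/T$ is also necessary for estimating the policy gradient itself.

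- **Structure can remove it (Theorem 3).** The condition $T\gg n$ suffices if treatment changes only the destinations of jumps, or if the affected jumps can be undone at a known rate. The second case includes finite queues with a known constant service rate.

### 1.1 Related Literature

**Markovian interference and truncated policy gradients.** Glynn, Johari and Rasouli (2020) study likelihood-based estimation in stationary chains. Farias et al. (2022) introduce differences-in-Q's and its higher-order Taylor corrections. JPX treat nonstationary kernels and show that their variance bound is sharp for their own estimator. ATPG (2026), building on Lai and Wager (2026), finds the best predictive baseline for it. Our lower bounds apply to all estimators, and we know of no earlier ones in this regime. Our order-$m$ estimator combines the Taylor corrections above with the low-degree weights of Cortez-Rodriguez, Eichhorn and Yu (2023). Its analysis extends that of JPX.

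**Off-policy evaluation and switchbacks.** Hu and Wager (2023) find the minimax exponent of off-policy evaluation with hidden states, a fixed mixing time and unrestricted kernel deviation. Here the states are observed, the mixing time grows, and one assignment has an effect of order $1/n$. Hu and Wager (2022) analyze slow switchbacks, the opposite end of the design range.

**Small time steps.** Munos (2006) and Park, Kim and Kim (2021) observe that the variance of likelihood-ratio policy gradients explodes as the time step shrinks. This concerns particular estimators. Theorem 2 shows that under drift no estimator escapes it.

**Techniques.** We use parity constructions, random relabeling, the method of two fuzzy hypotheses (Tsybakov, 2009) and the $h$-transform (Doob, 1957). The ambiguity behind Theorem 2 is a form of the classical one between state dependence and heterogeneity (Heckman, 1981). Theorem 3 is related in spirit to phantom perturbation analysis (Brémaud and Vázquez-Abad, 1992) and to the use of queueing structure by Li et al. (2023).

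### 1.2 Organization

Section 2 gives the model. Sections 3, 4 and 5 state and discuss the three theorems. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Notation

All limits are taken with $n\to\infty$ and $T/n\to\infty$, and other parameters are fixed. We write $u\ll v$ for $u/v\to0$. Distributions are row vectors, normed by $\ell_1$. The indicator column of a state $o$ is $e_o$. For an action $z\in\{0,1\}$, put $\bar z=2z-1$.

### 2.2 A dynamic model of treatment

We use the model of JPX. The state $X_t$ lies in a finite set and moves according to $P^t_{Z_t}(X_t,\cdot)$. The reward $Y_t\in[-M,M]$ is drawn from a law that depends only on $(X_t,Z_t)$ and has mean $r(X_t,Z_t)$. Write
$$P^t_\theta=\theta P_1^t+(1-\theta)P_0^t,\qquad D^t=\tfrac12(P_1^t-P_0^t).$$

**Assumption 1 (Mixing time).** For all $t$, $z$ and zero-sum vectors $\xi$, $\ \|\xi P_z^t\|\le(1-1/n)\|\xi\|$.

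Let $\mathcal C_n(\varepsilon)$ be the class of systems that satisfy Assumption 1 and have
$$\delta:=\sup_{t,x}\|P_1^t(x,\cdot)-P_0^t(x,\cdot)\|_{\rm TV}\le\varepsilon/n.$$
Sparse chains such as queues need not contract in a single step, so Sections 4 and 5 use a weaker condition.

**Assumption 2 (Geometric forgetting).** There are constants $C_0,c_0>0$ such that, for $\theta\in\{0,\frac12,1\}$, all $t,i$ and all zero-sum $\xi$,
$$\|\xi P_\theta^t\cdots P_\theta^{t+i-1}\|\le C_0e^{-c_0i/n}\|\xi\|.$$

### 2.3 Estimand and experimental design

Let $J(\theta)$ be the expected average reward over $T$ steps under i.i.d. Bernoulli$(\theta)$ actions. The global average treatment effect (GATE) is $\tau=J(1)-J(0)$, and the policy gradient is $J'(1/2)$.

The experiment uses $\theta=1/2$, and we put $s_t=2Z_t-1$. For a class $\mathcal C$, the minimax error is
$$R(\mathcal C)=\inf_{\hat\tau}\sup_{\mathcal C}\big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2}.$$
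The infimum is over all functions of $(X_t,Z_t,Y_t)_{t\le T}$. Define $R_\nabla(\mathcal C)$ in the same way, with $J'(1/2)$ in place of $\tau$.

## 3 Estimation under fast randomization

**TPG of order $m$.** Let $W_t=\{\max(1,t-k),\dots,t-1\}$ and define
$$\hat\tau_k^{(m)}=\frac2T\sum_{t=1}^T s_tY_t\sum_{S\subseteq W_t,\ |S|\le m}\ \prod_{u\in S}(s_ts_u).$$
Order $0$ is the difference-in-means estimator. Order $1$ is exactly the TPG estimator of JPX.

**Proposition 1 (Bias and variance).** *On $\mathcal C_n(\varepsilon)$,*
$$|\mathbb E\hat\tau^{(m)}_k-\tau|\le2M\left[\varepsilon e^{-k/n}+\min\left\{\varepsilon^{m+1},\frac{(\varepsilon k/n)^{m+1}}{(m+1)!}\right\}\right],$$
$$\operatorname{Var}\hat\tau^{(m)}_k\le\frac{4M^2(k+1)^m(2k+4n)}T .$$
*Moreover, $|\mathbb E\hat\tau_k^{(1)}-J'(1/2)|\le2M\varepsilon e^{-k/n}$.*

**Theorem 1 (Minimax staircase).** *Fix $\varepsilon>0$ and an integer $m\ge0$.*

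*(a) If $T\gg n^{m+1}$, then $\limsup R(\mathcal C_n(\varepsilon))\le2M\varepsilon^{m+1}$. The estimator $\hat\tau_k^{(m)}$ achieves this bound for any $n\ll k\ll T^{1/(m+1)}$.*

*(b) If $T\ll n^{m+2}$, then $\liminf R(\mathcal C_n(\varepsilon))\ge2M\left(\frac{\varepsilon}{1+\varepsilon}\right)^{m+1}$.*

Thus, for $n^2\ll T\ll n^3$, no use of states, predictions or higher-order corrections improves the limiting worst-case error of TPG by more than a factor $(1+\varepsilon)^2$.

**Corollary 1 (Consistency).** *For every $\varepsilon>0$:*

*(a) $R(\mathcal C_n(\varepsilon))\to0$ if and only if $\log T/\log n\to\infty$.*

*(b) $R_\nabla(\mathcal C_n(\varepsilon))\to0$ if and only if $T\gg n^2$.*

**Remark 1 (Choice of interval).** JPX ask how to choose the assignment interval and the truncation size together. Suppose the experiment lasts $H=T/n$ mixing times. Then TPG is the appropriate estimator when $\sqrt H\ll n\ll H$, with $n\ll k\ll\sqrt T$. With faster randomization, the first-order bias cannot be removed. With slower randomization, higher-order corrections become affordable.

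**Remark 2 (Rewards that depend only on the state).** If $r(x,1)=r(x,0)$, the sets $S$ of even size contribute zero mean. TPG then has the same mean as $\hat\tau_k^{(2)}$, so its limiting bias is at most $2M\varepsilon^3$. The construction for Theorem 1(b) with $m=2$ has such rewards. On this subclass, TPG is therefore minimax to leading order throughout $n^2\ll T\ll n^4$.

## 4 The barrier under small drift

The systems behind Theorem 1(b) relabel their states at every step. Physical systems jump only occasionally, and the experimenter sees which arm was in force at each jump. One might expect this to remove the barrier. It does not.

Let $Q+B$ and $Q-B$ be irreducible generators on a finite set, with $B(o,o)\ne0$ for some state $o$. For an effect size $a\in(0,1]$, arm $z$ has nominal generator $Q+\bar zaB$. Treatment thus changes the holding rate at $o$.

Fix $\eta\in(0,\frac12]$. Let $\mathcal D_n$ consist of the systems with
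$$P^t_z(x,x')=\frac{b^t(x,x')}{n}\,(Q+\bar zaB)(x,x')\quad(x\ne x'),\qquad |b^t(x,x')-1|\le\eta .$$
The drift $b^t$ is common to both arms, so the ratio of treatment to control rates is constant and known.

**Theorem 2 (Local barrier).** *For each integer $j\ge1$ there is $c>0$, depending only on $Q,B,\eta,j$, such that eventually*
$$R(\mathcal D_n)\ge cM\min\left\{a^j,\sqrt{n^{j+1}/T}\right\}.$$
*With $j=1$, the same bound holds for $R_\nabla(\mathcal D_n)$. The bounds hold even for a known, noiseless reward. If $n^{m+1}\ll T\ll n^{m+2}$, then eventually $R(\mathcal D_n)\asymp Ma^{m+1}$, with constants independent of $a$.*

**Proof sketch.** Multiply the rate from $x$ to $x'$ by $g(x')/g(x)$, where $g$ is space-time harmonic for the *experimental* kernel. This changes the probability of a path only through its endpoints, and it does not change the law of the assignments at the jumps. Different mixtures of such drifts can therefore produce exactly the same law for the path and its labeled jumps.

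However, $g$ is not harmonic for the treatment kernel, so the mixtures have different counterfactuals. The only remaining evidence lies in the assignments at steps where nothing happened. Each such step carries information $O(n^{-2})$, for a total of $O(1/n)$ per mixing time. Taking a product of $j$ such ambiguities reduces the information to $O(n^{-j})$ and leaves an effect of order $a^j$.

## 5 When the barrier disappears

The hidden quantity in Theorem 2 is the effect of treatment on the probability of *not* jumping. Two kinds of structure supply it.

**Assumption 3 (Calibrated timing).** The state space is fixed, and $1-P_z^t(x,x)\le L/n$. Each state $x$ is known to be of one of two types.

1. Treatment only reroutes: $P_1^t(x,x)=P_0^t(x,x)$ for all $t$.
2. The off-diagonal entries of $P_1^t(x,\cdot)$ and $P_0^t(x,\cdot)$ differ only on a known set $A_x$ of other states. For $x'\in A_x$, the return probability is $P_z^t(x',x)=\rho(x',x)/n$ for all $t,z$, where $\rho(x',x)>0$ is a known constant.

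**Theorem 3 (Consistency at any speed).** *On the class satisfying Assumptions 2 and 3 with given constants, $R\to0$ whenever $T/n\to\infty$.*

**Remark 3 (Queues).** Consider a finite-buffer version of the emergency department queue of JPX. Let the service rate be constant and known, and let the bounded arrival rates depend arbitrarily on time, state and arm. Assumption 2 holds because the queue empties within $n$ steps with probability bounded below. So the GATE can be estimated consistently, with no remaining Taylor bias. If the service rates also drift, however slightly, Theorem 2 applies and no polynomial horizon suffices.

## 6 Conclusion

Under nonstationarity, the ratio $\log T/\log n$ determines how many orders of carryover a fast experiment can correct. TPG is minimax, to leading order, when that number is one.

Some quantitative questions remain. The heights of the steps in Theorem 1 are determined only within a factor $(1+\varepsilon)^{m+1}$. The constant in Theorem 2 is not optimized and may be very small, and Theorem 3 gives no rate. These are worst-case asymptotic results, which do not assess any particular deployed experiment.

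## Appendix A: Technical Lemmas

The first lemma is the covariance argument of JPX.

**Lemma 1.** *Let $U_t$ be a function of the data at times $\max(1,t-k),\dots,t$. Suppose its second moment is at most $v$ for every state at the start of that window. Under Assumption 1,*
$$\operatorname{Var}\Big(T^{-1}\sum_tU_t\Big)\le v(2k+4n)/T.$$
*Under Assumption 2, the variance is $O(v(k+n)/T)$.*

*Proof.* Covariances at lags up to $k+1$ are at most $v$. The conditional mean of $U_t$ given the first state of its window is bounded by $\sqrt v$. At a lag $i\ge k+2$, contraction over the $i-k-1$ intervening steps therefore bounds the covariance by $2v\gamma^{i-k-1}$, where $\gamma=1-1/n$. Summing over lags gives
$$\frac vT\left(2k+3+\frac{4\gamma}{1-\gamma}\right)\le \frac{v(2k+4n)}T.$$
Under Assumption 2, replace $\gamma^i$ by $C_0e^{-c_0i/n}$. ∎

**Lemma 2.** *Suppose two priors give data laws at total variation distance at most $1/2$. Suppose the prior means of an estimand differ by at least $2\Delta$, and its prior variances are $o(\Delta^2)$. Then its minimax error is eventually at least $\Delta/5$.*

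*Proof.* Threshold any estimator at the midpoint of the two means. Under one of the priors, this test errs with probability at least $1/4$. By Chebyshev's inequality, the estimand is within $\Delta/2$ of its mean with probability $1-o(1)$. So the mean squared error is at least $(\Delta^2/4)(1/4-o(1))$. ∎

## Appendix B: Proofs of the Main Results

### B.1 Proof of Proposition 1

Let $\mu^t_\theta$ be the law of $X_t$ under Bernoulli$(\theta)$ actions, and let $t_0=\max(1,t-k)$. Averaging a transition against $1$ gives $P^u_{1/2}$, and averaging it against $s_u$ gives $D^u$. Hence the $t$-th summand of $T\hat\tau_k^{(m)}$ has mean $\sum_z\bar z\,\nu_z\,r(\cdot,z)$. Here $\nu_z$ consists of the terms with at most $m$ factors $D^u$ in the expansion of
$$\mu_{1/2}^{t_0}\prod_{u\in W_t}(P^u_{1/2}+\bar zD^u)=\mu_{1/2}^{t_0}\prod_{u\in W_t}P_z^u.\tag{1}$$

Group the omitted terms by the positions of their first $m+1$ factors $D^u$. After the last of these positions, the factors recombine into $P_z^u$. Each $\xi D^u$ has zero sum and norm at most $\delta\|\xi\|$.

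Let $i_1,\dots,i_{m+1}$ count the kernels that follow each of these factors, up to the next one or to time $t$. The group then has norm at most $\delta^{m+1}\gamma^{i_1+\dots+i_{m+1}}$. The sum over groups is at most $(\delta n)^{m+1}$, and also at most $\binom k{m+1}\delta^{m+1}$.

The case $m=0$ with the full history gives $\|\mu_z^{t_0}-\mu_{1/2}^{t_0}\|\le\varepsilon$, and this difference is zero if $t_0=1$. So (1) is within $\varepsilon\gamma^k$ of $\mu_z^t$. Adding the two arms proves the bias bound.

The products $\prod_{u\in S}s_u$ are orthonormal, and there are at most $(k+1)^m$ of them. Lemma 1 applies with $v=4M^2(k+1)^m$.

Finally, $J'(1/2)=\mathbb E\hat\tau_T^{(1)}$ by the product rule. The terms omitted by truncation satisfy $|\mathbb E[2s_uY_t]|\le2M\delta\gamma^{t-u-1}$. Summing over $t-u>k$ gives the last claim. ∎

### B.2 Proof of Theorem 1

Part (a) follows from Proposition 1. For part (b), put $j=m+1$. Since $T\ll n^{j+1}$, we can choose an integer $h\ll n$ with $T\ll h^{j+1}$. Divide time into cells of $h$ steps.

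**The systems.** Fix $\sigma\in\{\pm1\}$. The state consists of a display $V\in\{0,\pm1\}$ and a register. The register holds a counter $N\in\{0,\dots,j\}$, a sign $\Pi$, and a flag. Initially $V=N=0$, $\Pi=1$ and the flag is open. At each step, independently, one of the following occurs.

- With probability $1/n$, a *reset*: set $V=N=0$ and $\Pi=1$, and close the flag.
- With probability $\varepsilon/n$, a *read*: if the flag is open and $N<j$, increase $N$ by one, multiply $\Pi$ by $s_t$, and close the flag.
- Otherwise, nothing happens.

At the last step of a cell, we then set $V=\sigma\Pi\mathbf 1\{N=j\}$ and open the flag. The reward is $Y_t=Ms_t^{j+1}V_t$.

A reset leads to the same state from everywhere, and the action matters only at reads. So the system lies in $\mathcal C_n(\varepsilon)$.

Now relabel the register at each time by an independent uniform permutation. Every choice of permutations gives a member of $\mathcal C_n(\varepsilon)$ with the same GATE. Under this prior, the observed register labels are independent noise, so only $(Z,V)$ is informative.

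**The effect.** Call a cell *marked* if it contains a read and no reset. A cell is marked with probability $(1+o(1))\varepsilon h/n$, and it contains a reset with probability $(1+o(1))h/n$.

We have $V_t\ne0$ exactly when the current cell has had no reset and, looking backward through completed cells, $j$ marked cells occur before any reset. This event does not depend on the actions. Since $h\ll n\ll T$, its time-averaged probability tends to $(\varepsilon/(1+\varepsilon))^j$.

Under the constant action $z$, the reward on this event is $M\sigma\bar z^{2j+1}=M\sigma\bar z$. Therefore
$$\tau=\sigma\tau_*,\qquad \tau_*\to2M\left(\frac{\varepsilon}{1+\varepsilon}\right)^j.$$

**The information.** Reveal to the estimator the list $\mathcal I$ of reset times and marked cells. It is independent of $Z$, and its law does not involve $\sigma$. Given $\mathcal I$, the display path is determined by one sign for each stretch between resets that contains $j$ marked cells. There are at most $T/h$ such signs.

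Given $(\mathcal I,Z)$, the first read times in the marked cells are independent. Each has a truncated geometric law $(p_u)$ on its cell, and for large $n$,
$$\max_up_u\le h^{-1}\big(1-\tfrac{\varepsilon}{n-1}\big)^{-h}\le2/h.$$
The signs are therefore conditionally independent. Each has mean $\sigma\prod_C\sum_{u\in C}p_us_u$, where $C$ runs over $j$ distinct cells. Averaged over $Z$, the square of this mean is at most $(2/h)^j$.

A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a fair sign. So, for either $\sigma$, the divergence from the law with independent fair signs is at most $2^jT/h^{j+1}\to0$. The total variation distance between the two data laws thus tends to zero.

Since $(x-\tau_*)^2+(x+\tau_*)^2\ge2\tau_*^2$ for all $x$, every estimator has worst-case mean squared error at least $(1-o(1))\tau_*^2$. ∎

### B.3 Proof of Theorem 2

Constants may depend on $Q,B,\eta,j$, but not on $a,n,T$. Write $Q_y=Q+yB$ and $P=I+Q/n$. Bernoulli$(\theta)$ actions correspond to $y=(2\theta-1)a$.

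**Step 1: A family of drifts.** A *stage* consists of $N=\lfloor wn\rfloor$ steps, where $w\le1$ is chosen in Step 4. For a parameter $\alpha$, define
$$g_t=\mathbf 1+\alpha(I+Q/n)^{-t}e_o,\qquad b^t(x,x')=\frac{g_{t+1}(x')}{g_t(x)},$$
with $t$ counted from $0$ at the start of the stage. The matrix powers are bounded uniformly over $t\le n$. Fix five distinct values of $\alpha$, so small that $g_t\in[\frac12,2]$ and $|b^t-1|\le\eta$.

By the Vandermonde determinant, there is a signed measure $\chi$ on these values, with $|\chi|$ a probability measure, such that
$$\int(1+\alpha)^i\,d\chi=0\quad(i=-1,0,1,2),\qquad \beta:=-B(o,o)\int(1+\alpha)^{-2}d\chi>0.\tag{2}$$

Since $Pg_{t+1}=g_t$, the experimental kernel of the stage equals $P(x,x')g_{t+1}(x')/g_t(x)$, including on the diagonal. The probability of a path $x_0,\dots,x_t$ is thus its probability under $P$ times
$$G_\alpha=g_t(x_t)/g_0(x_0).$$
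The numerator is affine in $\alpha$, and the denominator is $1$ or $1+\alpha$. Hence, for every path,
$$\int G_\alpha\,d\chi=0.\tag{3}$$

**Step 2: Information in one stage.** Given the state path, the assignments are independent. At a jump from $x$ to $x'$, the sign $s$ has probability $Q_{sa}(x,x')/(2Q(x,x'))$, which does not involve $\alpha$. At a step with no jump, it has probability $(1+s\,l_{\alpha,t}(x))/2$, where $|l_{\alpha,t}|\le Ca/n$.

Given the initial state, the law of the stage's states and assignments therefore factors as
$$f_\alpha=F\,G_\alpha H_\alpha,\qquad H_\alpha=\prod_{t:\,X_{t+1}=X_t}\big(1+s_tl_{\alpha,t}(X_t)\big).$$
Here $F$ is a probability law that does not involve $\alpha$. Under $F$, given the path, the signs at steps with no jump are independent and fair. Consequently
$$\mathbb E_F(H_\alpha-1)^2\le(1+Ca^2/n^2)^N-1=O(a^2/n).$$
Both $G_\alpha$ and $H_\alpha$ lie between positive constants.

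Let $\bar f=\int f_\alpha\,d|\chi|$ and $U=\bar f^{-1}\int f_\alpha\,d\chi$. By (3), $\int f_\alpha\,d\chi=F\int G_\alpha(H_\alpha-1)\,d\chi$. So, for every initial state,
$$|U|\le1,\qquad \mathbb E_{\bar f}\,U^2\le Ca^2/n.\tag{4}$$

**Step 3: The counterfactual effect of one stage.** Let $K^\alpha_{y,t}$ be the transition matrix over the first $t$ steps of a stage, and put $E_{y,t}=\int K^\alpha_{y,t}\,d\chi$. We claim that, for $u=t/n\le w$ and $|y|\le1$,
$$E_{y,t}=-y\left[\frac{\beta u^2}2\,e_oQ_y(o,\cdot)+O(w^3+1/n)\right].\tag{5}$$

Let $A(u)$ be the matrix with zero row sums and off-diagonal entries $Q_y(x,x')g(u,x')/g(u,x)$, where $g(u,\cdot)=\mathbf 1+\alpha e^{-uQ}e_o$. Write $A=A(0)$ and $\dot A=A'(0)$. Expanding the product of the one-step kernels gives
$$K^\alpha_{y,t}=I+uA+\tfrac{u^2}2(A^2+\dot A)+O(w^3+1/n),$$
uniformly over *complex* $y$ with $|y|\le1$.

Row $o$ of $A$ is $Q_y(o,\cdot)/(1+\alpha)$, and its other rows are affine in $\alpha$. The rows of $\dot A$ other than $o$ are polynomials in $\alpha$ of degree at most two. For $x'\ne o$,
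$$\dot A(o,x')=Q_y(o,x')\left[-\frac{\alpha Q(x',o)}{1+\alpha}+\frac{\alpha Q(o,o)}{(1+\alpha)^2}\right].$$

By (2), only the coefficient of $(1+\alpha)^{-2}$ survives integration. In $A^2$ it is $Q_y(o,o)\,e_oQ_y(o,\cdot)$, and in $\dot A$ it is $-Q(o,o)\,e_oQ_y(o,\cdot)$. Their sum is $yB(o,o)\,e_oQ_y(o,\cdot)$, which gives the main term of (5).

The remainder is a polynomial in $y$, of size $O(w^3+1/n)$ on the unit disc. It vanishes at $y=0$ by (3). The Schwarz lemma supplies the factor $y$, which proves (5).

**Step 4: The priors and their separation.** A *rest* consists of $\lceil\ell n\rceil$ steps with $b^t\equiv1$. Begin the horizon with a rest, from a fixed state. Then repeat *cycles*, each made of $j$ stages followed by a rest. Leftover steps use $b^t\equiv1$.

For $\sigma=\pm1$ and $0<\lambda\le\frac12$, draw the parameters of the cycles independently from the probability measure
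$$|\chi|^{\otimes j}+\sigma\lambda\,\chi^{\otimes j}.$$
Let $\Phi(y)$ be the time-averaged probability of state $o$, given the parameters.

For real $y\in[-1,1]$, let $\pi_y$ be the stationary law of $Q_y$, and let $V_y$ solve $Q_yV_y=\pi_y(o)\mathbf 1-e_o$. By irreducibility and compactness, a rest contracts zero-sum vectors by a factor $Ce^{-c\ell}$, uniformly in $y$. We take $\ell$ large enough that this factor is at most $1/2$.

Switch the prior from $\sigma=-1$ to $\sigma=+1$ one cycle at a time. Because $\chi$ has total mass zero, rewards before the last stage of the switched cycle are unaffected. With $E=E_{y,N}$, one switch changes the prior mean of $T\Phi(y)$ by
$$2\lambda\,\mu E^{j-1}\Big(\sum_{t<N}E_{y,t}e_o+nE\tilde V\Big).\tag{6}$$
Here $\mu$ is the prior-averaged state law entering the cycle. The vector $n\tilde V$ gives the expected number of visits to $o$ after the last stage.

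A rest precedes the stages, so $\mu=\pi_y+O(e^{-c\ell})$. A rest also follows them, and
$$n^{-1}\sum_{t\ge0}\big((I+Q_y/n)^te_o-\pi_y(o)\mathbf 1\big)$$
solves the equation for $V_y$. The expected number of visits after that rest varies by $O(n\ell)$ across states, since every later cycle contracts by $1/2$. Thus $\tilde V=V_y+O(\ell e^{-c\ell})$ up to a constant vector, which $E$ annihilates.

Substituting (5), we find that (6) equals
$$2\lambda n\Big(\frac{y\beta w^2}2\Big)^j\Big[|Q_y(o,o)|^{j-1}\pi_y(o)\big(1-\pi_y(o)\big)+O(w)+O(\ell e^{-c\ell})+o(1)\Big].$$
The sum over $t<N$ is part of the $O(w)$ term. The first term in the bracket is bounded below uniformly in $y$. Fix $w$ small and $\ell$ large, so that the whole bracket is bounded below. The number of cycles is of order $T/n$, and hence
$$\mathbb E_+\Phi(y)-\mathbb E_-\Phi(y)=\lambda y^j\,\Gamma(y),\tag{7}$$
where $\Gamma$ is a polynomial with $\Gamma\ge c>0$ on $[-1,1]$.

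Take $Y_t=Ms_t^{j+1}\mathbf 1\{X_t=o\}$. Then $\tau=M[\Phi(a)+(-1)^j\Phi(-a)]$, so its prior means differ by at least $2cM\lambda a^j$. For $j=1$ we have $J(\theta)=M\Phi((2\theta-1)a)$. By (7), the prior means of $J'(1/2)$ then differ by at least $2cM\lambda a$.

**Step 5: Concentration and testing.** Over a cycle with transition matrix $K$, the state law and its derivative in $y$ evolve by
$$(\mu,\dot\mu)\mapsto(\mu K,\ \dot\mu K+\mu\dot K).$$
The matrix $K$ contracts zero-sum vectors by $1/2$. The derivative $\dot K$ is bounded, as are the derivatives of the partial products within a cycle. So the pair stays bounded, and a change to one cycle's parameters has an effect that decays geometrically over later cycles.

Such a change therefore moves $\tau$ and $J'(1/2)$ by $O(Mn/T)$. By the Efron–Stein inequality, their prior variances are $O(M^2n/T)$.

Given its initial state, the data of one cycle have density $1+\sigma\lambda U_1\cdots U_j$ relative to the mixture under $|\chi|^{\otimes j}$. By (4) and successive conditioning, the $\chi^2$ divergence between the two hypotheses is at most $8\lambda^2(Ca^2/n)^j$ per cycle. The chain rule bounds the total Kullback–Leibler divergence by $C\lambda^2a^{2j}T/n^{j+1}$.

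Choose
$$\lambda=c'\min\left\{1,\ a^{-j}\sqrt{n^{j+1}/T}\right\}$$
with $c'$ small. Pinsker's inequality makes the total variation distance at most $1/2$. The prior variances are $o(M^2\lambda^2a^{2j})$, because $n\to\infty$ and $T/n\to\infty$. Lemma 2 gives both lower bounds.

**Step 6: The matching upper bound.** On $\mathcal D_n$, irreducibility bounds all $\lceil n\rceil$-step transition probabilities below. So Assumption 2 holds, with constants independent of $a$. Also $\delta\le Ca/n$.

Repeat Section B.1 with $C_0e^{-c_0i/n}$ in place of $\gamma^i$. For $n\ll k\ll T^{1/(m+1)}$, the estimator $\hat\tau_k^{(m)}$ has bias at most $2M(Ca)^{m+1}+o(1)$ and vanishing variance. The lower bound with $j=m+1$ completes the proof. ∎

### B.4 Proof of Corollary 1

(a) Suppose $\log T/\log n\to\infty$. For fixed $m$ and $\kappa$, Proposition 1 with $k=\lceil\kappa n\rceil$ gives
$$\limsup R\le2M\left[\varepsilon e^{-\kappa}+\frac{(\varepsilon\kappa)^{m+1}}{(m+1)!}\right].$$
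Let $m\to\infty$ and then $\kappa\to\infty$. If instead $\log T/\log n$ is bounded along a subsequence, Theorem 1(b) applies along it for some $m$.

(b) Sufficiency follows from Proposition 1 with $n\ll k\ll\sqrt T$. For necessity, take two states, both rates of $Q$ equal to $2$, $B=Q/2$, $\eta=\frac12$ and $a=\min(1,\varepsilon/3)$. Then $\mathcal D_n\subseteq\mathcal C_n(\varepsilon)$ for large $n$. Apply Theorem 2 with $j=1$ along a subsequence on which $T/n^2$ is bounded. ∎

### B.5 Proof of Theorem 3

Fix a small $\zeta>0$, and consider a cell of $h=\lfloor\zeta n\rfloor$ consecutive steps. For a step $u$ in the cell, let $i_u$ be the number of later steps in it.

Call the cell a *probe at $u$* if $i_u\ge\zeta h$ and the cell contains exactly two jumps. The first must go at step $u$ from a type 2 state $x$ to some $x'\in A_x$. The second must return to $x$. For arm $z$, give the cell the weight
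$$\omega_z=\prod_{u:\,X_{u+1}\ne X_u}(1+\bar zs_u)\;-\;\sum_u\mathbf 1\{\text{probe at }u\}\,\frac{\bar z\,s_u\,n}{i_u\,\rho(X_{u+1},X_u)}.$$

Consider the matrix with entries $\mathbb E[\omega_z\mathbf 1\{\text{end at }x'\}\mid\text{start at }x]$. The product term contributes
$$\prod_u\big(P_z^u-\bar z\operatorname{diag}D^u\big)=\prod_uP^u_z-\bar z\sum_u\operatorname{diag}D^u+O(\zeta^2).$$

A probe at $u$ through $x'$ has $i_u$ possible return times. For each of them, the expectation of $s_u$ on that path is
$$D^u(x,x')\,\frac{\rho(x',x)}n\,(1+O(\zeta)).$$
Also $\sum_{x'\in A_x}D^u(x,x')=-D^u(x,x)$, and the excluded steps with $i_u<\zeta h$ account for $O(\zeta^2)$ when $n$ is large. At type 1 states, $D^u(x,x)=0$. So the probe term contributes $\bar z\sum_u\operatorname{diag}D^u+O(\zeta^2)$, and the matrix equals
$$\prod_uP_z^u+O(\zeta^2).$$

The product term has second moment at most $(1+4L/n)^h$, and the probe term is $O(\zeta^{-2})$. So $\mathbb E\omega_z^2$ is bounded uniformly in $n$ and in the starting state.

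Now fix $\kappa$, and put $K=\lceil\kappa/\zeta\rceil$ and $k=Kh$. For $t>k$, split the $k$ steps before $t$ into $K$ cells, and let $\Omega_{z,t}$ be the product of their weights. Define
$$\hat\tau=\frac2T\sum_{t>k}s_t\,\Omega_{Z_t,t}\,Y_t .$$
By the Markov property, the cell matrices multiply. Together with Assumption 2, this gives
$$\limsup|\mathbb E\hat\tau-\tau|\le2M\left[(1+C\zeta^2)^K-1+2C_0e^{-c_0\kappa}\right],$$
uniformly over the class. The second moment of $\Omega_{z,t}$ is bounded uniformly in $n$, so Lemma 1 gives a variance of $O(n/T)\to0$. Letting $\zeta\to0$ and then $\kappa\to\infty$ shows that $R\to0$. ∎
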